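\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\K}{\mathbf K}
\newcommand{\I}{\mathbf I}
\newcommand{\calC}{\mathcal C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tail}{tail}

\title{Robust Gaussian Processes via Relevance Sampling:\\ Polynomial-Time Bayesian Inference for Every Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
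\maketitle

\begin{abstract}
Gaussian process (GP) regression has a closed-form posterior only as long as the noise is Gaussian. If unknown labels may be corrupted, the posterior is a mixture over exponentially many outlier sets. Relevance pursuit selects one of these sets greedily, with a guarantee for diagonally dominant kernel matrices. We show that one can instead average over all of them in polynomial time, for \emph{every} kernel and every set of inputs. Our algorithm first discards a vanishing expected fraction of the data points, without reading any label. It then samples the posterior given the remaining data, and computes their log marginal likelihood, to any inverse-polynomial accuracy. The guarantee holds for labels drawn from the model. It allows $n/\operatorname{polylog} n$ outliers among $n$ points at any polynomial signal-to-noise ratio, including corruptions inside the range of the function. The discarding step cannot be omitted: under the same hypotheses, sampling the full-data posterior is as hard as random subset sum. If the predictive variances of the standard GP are within a polylogarithmic factor of the noise variance, nothing has to be discarded.
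\end{abstract}

\section{Introduction}

Gaussian processes are used in regression and Bayesian optimization largely because their posterior can be computed \cite{RW}. Outliers remove this advantage. The classical Bayesian remedy gives each label a small prior probability of being corrupted \cite{BoxTiao}, but the resulting posterior is multimodal and has exponentially many components.

Ament et al.\ \cite{Ament} address this problem with \emph{relevance pursuit}. They give every data point its own noise variance and use the marginal likelihood to decide greedily which variances should be non-zero. Their approximation guarantee assumes a diagonally dominant covariance matrix and a label vector of bounded norm. Outliers, however, are typically exposed by strongly correlated neighbors, which diagonal dominance excludes. The same authors propose Bayesian averaging over outlier models as future work. This leads to a basic question: \emph{for which kernels can that average be computed?}

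We show that it can be computed for all of them, after a small change to the data set. A kernel can encode a hard combinatorial problem in the posterior. Such encodings turn out to be fragile, and a few deletions that depend only on the kernel matrix and the model parameters destroy all of them. Our contributions are the following.
\begin{enumerate}
\item We give a pruning procedure after which the precision matrix of any GP splits, on any sufficiently diffuse random subset of the data, into small and nearly orthogonal clusters.
\item We prove that an annealed Metropolis chain on these clusters, which we call \emph{relevance sampling}, samples the robust GP posterior and computes the marginal likelihood in polynomial time (Theorem~\ref{thm:main}). No structural assumption is made on the kernel, and the number of outliers may be nearly linear in $n$.
\item We give a condition on predictive variances under which pruning is unnecessary (Theorem~\ref{thm:full}).
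\item We prove that pruning is necessary in general, unless random subset sum is easy (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|d\|_\Omega^2=d^\top\Omega d$. The vector $d_C$ agrees with $d$ on the index set $C$ and vanishes elsewhere. Running times count operations on real numbers, including elementary functions and uniform or Gaussian draws.

\subsection{Gaussian Processes}
\label{sec:gp}

Let $f$ be a centered GP, and let $\K\succeq0$ be its kernel matrix at inputs $x_1,\dots,x_n$. At noise variance $s$, the uncorrupted labels have precision matrix $\Omega=(\K+s\I)^{-1}$. The predictive covariance of the labels in a set $C$, given all other labels, is $(\Omega_{CC})^{-1}$.

We view $\Omega$ as the Gram matrix of vectors $a_1,\dots,a_n\in\mathbb R^n$. Suppose that a set $T$ of points is discarded and $R=[n]\setminus T$ is retained. By the Schur complement formula, the new precision matrix $(\K_{RR}+s\I)^{-1}$ is the Gram matrix of the vectors $Qa_i$, $i\in R$, where $Q$ projects onto the orthogonal complement of $\operatorname{span}\{a_j:j\in T\}$.

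\subsection{Noise Models}

Each point has a hidden type $t_i\in\{0,\dots,r\}$. The types are independent of each other and of $f$, with common law $(p_0,\dots,p_r)$. Given $f$ and $t$, the labels are independent, with
\begin{equation}
\label{eq:model}
y_i\sim\calN\big(\alpha_{t_i}f(x_i)+\mu_{t_i},\ \sigma^2+\rho_{t_i}\big),
\qquad \sigma>0,\quad|\alpha_{t_i}|\le1,\quad \rho_{t_i}\ge0 .
\end{equation}
Type $0$ is clean, that is, $(\alpha_0,\mu_0,\rho_0)=(1,0,0)$. The corruption rate is $\epsilon=1-p_0$.

\paragraph{Inflated variances} Types with $\alpha=1$ and $\mu=0$ give the likelihood of \cite{Ament}, with a prior on a grid of data-point-specific variances.

\paragraph{Replaced labels} Types with $\alpha=0$ replace the label by a draw from a Gaussian mixture, which may lie within the range of $f$. Offsets and sign errors are also covered.

\medskip
Given $t$, the vector $y$ is Gaussian, so $p(y\mid t)$ and $p(f\mid t,y)$ have closed forms. The difficult objects are $p(t\mid y)$ and $p(y)=\sum_t p(t)p(y\mid t)$. We measure the dynamic range of the model by
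\[
\kappa=1+\sigma^{-2}\Big(\max_i\K_{ii}+\max_{0\le l\le r}(\rho_l+\mu_l^2)\Big).
\]

\section{Related Work}

\paragraph{Robust Gaussian processes}
Non-Gaussian likelihoods are usually handled by MCMC \cite{Neal} or by approximations such as expectation propagation \cite{Jylanki}. Generalized Bayesian updates restore conjugacy by changing the target distribution \cite{Altamirano}. We know of no polynomial-time guarantee for the posterior of \eqref{eq:model} with a general kernel. The guarantee of \cite{Ament} is not formally comparable to ours. It concerns optimization and holds for all labels of small norm, whereas ours concerns integration and holds for labels drawn from the model.

\paragraph{Spike-and-slab sampling}
After whitening, the inflated-variance model is spike-and-slab regression with the square design $\Omega^{1/2}$. Kumar et al.\ \cite{Kumar25,Kumar26} sample such posteriors for random designs with restricted isometry properties. Lee, Xu and Chi \cite{Lee} reach nearly linear sparsity for random sensing ensembles. The samplers of \cite{MW,BH} require spectral conditions on the design. An arbitrary kernel provides none of these properties, and Theorem~\ref{thm:hard} shows that some intervention is then needed.

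\paragraph{Arbitrary designs}
Chandrasekaran, Meka and Stavropoulos \cite{CMS} obtain prediction bounds for any design when the support is a random set of size $k$. They give special treatment to about $k^2$ columns, and show that this number is necessary for their notion of preconditioner. This is the closest precedent for our pruning step. In our setting a budget of $k^2$ is useful only for $k\ll\sqrt n$. Clusters allow us to pass this barrier. The analysis of pruning adapts the martingale argument for online row sampling \cite{CMP}.

\paragraph{Mixing through replicas}
Galanis and \v Stefankovi\v c \cite{GS} prove weak Poincar\'e inequalities on bounded-degree graphs by switching the components on which two equilibrium samples disagree. Bandeira, El Alaoui and R\"odder \cite{BER} combine high replica overlap with norm bounds on small submatrices of the interaction. We use the same switching idea. Here the interactions are dense and arbitrarily ill-conditioned, the spins are unbounded, and small submatrices obey no uniform bound. For passing from weak Poincar\'e inequalities to annealing we follow Huang et al.\ \cite{HMRW}.

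\section{Robust Gaussian Process Inference via Relevance Sampling}

Fix an accuracy $\delta\in(0,\frac12]$ and a discard probability $\theta\in(0,\frac12]$. Put $N=n/\delta$, and let $\Lambda$ be any integer with
\begin{equation}
\label{eq:Lambda}
\Lambda\ \ge\ \max\{\Lambda_0,\ 1/\theta,\ r+1,\ \log(N\kappa)\},
\end{equation}
where $\Lambda_0$ is a large absolute constant. We will assume $\epsilon\le\Lambda^{-241}$. The case $\Lambda>N$ is then trivial, because outliers are unlikely to occur at all. In the algorithms and lemmas we therefore take $\Lambda\le N$. Set
\[
\eta=\Lambda^{-7},\qquad \Delta=\Lambda^{60},\qquad m=2\big\lceil 100\log N/\log\Delta\big\rceil .
\]
Then $m\le\min\{\Lambda,\,2+\log N\}$ and $N^{200}\le\Delta^m\le N^{320}$. Let $\calG$ be the set of noise levels $\sigma^2(1+\Lambda^{-2})^j$, $j\ge0$, that do not exceed $2\kappa N^{100}\sigma^2$. It has at most $\Lambda^4$ elements.

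\subsection{Cluster Systems}

Correlated outliers can mask one another, so the sampler updates groups of points together.

\begin{defi}[Cluster System]
Let $\Omega$ be the Gram matrix of linearly independent vectors in $\mathbb R^n$ indexed by $R$. Let $\Pi_C$ project onto the span of those indexed by $C$. A \emph{cluster system} for $\Omega$ is a family $\calC$ of non-empty subsets of $R$ of size at most $m$ that contains all singletons and satisfies:
\begin{enumerate}
\item[(C1)] $\sum_{C\in\calC}\Delta^{-|C|}\Pi_C\preceq\I$.
\item[(C2)] If $C,C'\in\calC$ are disjoint, $|C|+|C'|\le m$ and $\|\Pi_C\Pi_{C'}\|>\eta$, then $C\cup C'\in\calC$.
\end{enumerate}
\end{defi}

Condition (C1) says that no direction is shared by too many clusters. Taking traces gives $\sum_C\Delta^{-|C|}\le n$, and hence $|\calC|\le n\Delta^m\le N^{321}$.

\subsection{Pruning without Labels}

A cluster system need not exist for the full data set. Algorithm~\ref{alg:prune} creates one at every level $g\in\calG$ by deleting randomly chosen clusters. A widely shared direction is likely to be hit, and is then projected away. Below, $\Pi^g_C$ refers to the vectors $Qa_i$ of Section~\ref{sec:gp} for noise level $g$ and the current set $T$. A cluster is \emph{alive} if it is disjoint from $T$.

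\begin{algorithm}[h]
\caption{Pruning}
\label{alg:prune}
\begin{algorithmic}
\State Set $T\gets\emptyset$, $w_j\gets\Lambda^{-23}\Delta^{1-j}$, and $\calC^g\gets\{\{1\},\dots,\{n\}\}$ for all $g\in\calG$.
\Loop
\If{some alive $C\in\calC^g$ has no snapshot at level $g$, or its last one $P$ has $\|\Pi_C^g-P\|>\eta/4$}
\State \emph{Test:} record $\Pi^g_C$ as a new snapshot. With probability $w_{|C|}$, set $T\gets T\cup C$.
\ElsIf{two alive clusters $C,C'\in\calC^g$ violate (C2) at some level $g$}
\State \emph{Merge:} add $C\cup C'$ to $\calC^g$, keeping $C$ and $C'$.
\State If some index now lies in more than $\Delta^{\ell-1}$ members of $\calC^g$ of a common size $\ell$, stop early.
\Else
\State Stop.
\EndIf
\EndLoop
\State Return $R=[n]\setminus T$ and the alive members of each $\calC^g$.
\end{algorithmic}
\end{algorithm}

\subsection{Model Averaging by Annealing}

We anneal by adding Gaussian noise to the labels. Every intermediate target is then an exact posterior for model \eqref{eq:model} with a larger value of $\sigma^2$.

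Let $\gamma=N^{-6}$, let $J\le N^8$ be the least integer with $(1+\gamma)^J\ge\kappa N^{100}$, and put $s_j=(1+\gamma)^{J-j}\sigma^2$. Let $\calC^*$ be the union of the cluster systems, and set $\Gamma=8|\calC^*|(r+1)^m=N^{O(1)}$. A \emph{cluster move} for a target $\pi$ picks $C\in\calC^*$ uniformly, proposes $\tilde t$ by redrawing the types on $C$ uniformly, and accepts with probability $\frac12\min\{1,\pi(\tilde t)/\pi(t)\}$. It requires only GP marginal likelihoods.

\begin{algorithm}[h]
\caption{Relevance Sampling}
\label{alg:sample}
\begin{algorithmic}
\State Set $y^J\gets y_R$. For $j=J,\dots,1$, draw $y^{j-1}\sim\calN(y^j,\gamma s_j\I)$.
\State Draw $t$ from the prior.
\For{$j=1,\dots,J$}
\State Apply $\lceil\Gamma N^{99}\rceil$ cluster moves for the posterior $\pi_j$ of $t$ given $y^j$ at noise variance $s_j$.
\EndFor
\State Return $t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

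The analysis has a geometric part, which does not involve the labels, and a probabilistic part. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Geometry of the Pruned Precision Matrix}

\begin{lem}[Pruning]
\label{lem:prune}
Algorithm~\ref{alg:prune} runs in time $N^{O(1)}$ and discards each point with probability at most $\theta$. With probability at least $1-N^{-100}$, it returns a cluster system for $(\K_{RR}+g\I)^{-1}$ for every $g\in\calG$.
\end{lem}

The next lemma does not require the elements of $U$ to be chosen independently. This matters because we apply it to the union of two posterior samples.

\begin{lem}[Decoupling]
\label{lem:decouple}
Let $\calC$ be a cluster system for $\Omega$. Each $U\subseteq R$ can be assigned a partition $\calP(U)$ into members of $\calC$ with the following property. If $U$ is random and $\P(G\subseteq U)\le\Delta^{-2|G|}$ for all sets $G$, then with probability at least $1-2N^{-99}$, every vector $d$ supported on $U$ satisfies
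\begin{equation}
\label{eq:decouple}
\Big|\,\|d\|_\Omega^2-\sum_{C\in\calP(U)}\|d_C\|_\Omega^2\Big|\ \le\ \Lambda^{-2}\sum_{C\in\calP(U)}\|d_C\|_\Omega^2 .
\end{equation}
\end{lem}

\subsection{The Sampling Guarantee}

Take two posterior samples and exchange them on some of the clusters. The choice of clusters follows an Ising model with no external field. We show that this model is at high temperature. Exchanging all clusters turns one sample into the other, so the posterior is well connected by cluster moves.

\begin{lem}[Weak Poincar\'e Inequality]
\label{lem:poincare}
Let $\epsilon\le\Lambda^{-241}$, and suppose $\calC^*$ contains a cluster system for $(\K_{RR}+g\I)^{-1}$ for each $g\in\calG$. Let $y$ be drawn from the model on $R$ with noise variance $s\in[\sigma^2,s_0]$. Let $\pi$ be the posterior of $t$ and $\mathcal D$ the Dirichlet form of the cluster move. There is $\beta(y)\ge0$ with $\E\beta(y)\le3N^{-99}$ such that every function $\varphi$ with values in $[0,1]$ satisfies
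\[
\Var_\pi\varphi\ \le\ \Gamma\,\mathcal D(\varphi)+\beta(y).
\]
\end{lem}

Applying this inequality along the annealing path gives the main result.

\begin{thm}[Bayesian Inference for Every Kernel]
\label{thm:main}
Let $\K$ be any kernel matrix, let $y$ be drawn from model \eqref{eq:model}, and suppose $\epsilon\le\Lambda^{-241}$ with $\Lambda$ as in \eqref{eq:Lambda}. A randomized algorithm with running time $(n/\delta)^{O(1)}$ does the following.
\begin{enumerate}
\item Without reading $y$, it selects $R\subseteq[n]$ with $\P(i\notin R)\le\theta$ for every $i$.
\item It outputs types $\hat t$ with $\E\,\TV\big(\operatorname{Law}(\hat t\mid R,y_R),\ p(t_R\mid y_R)\big)\le\delta$.
\item It outputs a number $\hat\calL$ with $\P\big(|\hat\calL-\log p(y_R)|>\delta\big)\le\delta$.
\end{enumerate}
The exponent in the running time is an absolute constant.
\end{thm}

Drawing from the Gaussian $p(f\mid\hat t,y_R)$ gives the same total variation bound for the posterior of $f$. If $\kappa$ and $1/\delta$ are polynomial in $n$, and $r$ and $1/\theta$ are polylogarithmic, the theorem allows $n/\operatorname{polylog}n$ outliers.

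Pruning is needed only if some labels are hard to predict from the others, relative to the noise.

\begin{thm}[Inference without Pruning]
\label{thm:full}
In the setting of Theorem~\ref{thm:main}, suppose that whenever at most $2+\log N$ labels are held out, the standard GP gives each of them predictive variance at most $\Lambda\sigma^2$. Then the conclusions hold with $R=[n]$. In particular, this applies to every kernel with $\max_i\K_{ii}\le(\Lambda-1)\sigma^2$.
\end{thm}

\subsection{The Cost and the Necessity of Pruning}

We first compare with an oracle that sees all labels and all types. Let $H(p)$ be the entropy of the type distribution.

\begin{prop}[Comparison with the Oracle]
\label{prop:oracle}
Let $y_*$ be the vector of clean labels at any finite set of test inputs. Then
\[
\E\big[\log p(y_*\mid t,y)-\log p(y_*\mid y_R)\big]\ \le\ n\big(H(p)+\tfrac\theta2\log\kappa\big).
\]
\end{prop}

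With $n$ test points and $\theta\log\kappa\to0$, the excess joint log loss per test point therefore tends to zero.

In the \emph{random subset sum problem}, one is given uniform $A_1,\dots,A_q\in\{0,\dots,2^{4q}-1\}$ and $S=\sum_jb_jA_j\bmod2^{4q}$ for a uniform $b\in\{0,1\}^q$, and must find a solution. Its intractability is a standard cryptographic assumption \cite{IN}. For cryptographic hardness of posterior sampling with other priors, see \cite{Gupta}.

\begin{thm}[Hardness without Pruning]
\label{thm:hard}
There are explicit inflated-variance models with $r=1$ and $n=q^{O(1)}$ that satisfy the hypotheses of Theorem~\ref{thm:main} for $\theta=\delta=\frac14$ and all large $q$, and have the following property. A polynomial-time sampler for $p(t\mid y)$ with expected total variation error at most $\frac14$ yields a polynomial-time algorithm, in the same model of computation, that solves random subset sum with probability at least $\frac34-o(1)$.
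\end{thm}

In these models each input is observed twice, and the function values sum to zero. When two replicates disagree, the sum constraint determines which one is wrong, but only through a subset sum problem. Discarding a single pair removes the constraint.

\section{Conclusion and Future Work}

\paragraph{Contributions} Bayesian averaging over outlier sets is tractable for every kernel once a vanishing expected fraction of the data is set aside. Without that step it can be cryptographically hard.

\paragraph{Limitations} The results concern complexity. The exponents are large and unoptimized, and we report no experiments. The corruption rate is inverse-polylogarithmic, not constant. The labels must come from the model, whose hyper-parameters are known. Theorem~\ref{thm:hard} uses a dynamic range that is exponential in a small power of $n$.

\paragraph{Extensions} The main open question is whether Theorem~\ref{thm:main} holds at a constant corruption rate. It would also be useful to treat unknown hyper-parameters and to replace cluster moves by single-point moves.

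\appendix

\section{Additional Background on the Theory}

\paragraph{Ising models}
Let $\nu(\tau)\propto\exp(\frac12\tau^\top M\tau+h^\top\tau)$ on $\{\pm1\}^\ell$, and put $\mathcal E_\nu(\psi)=\sum_i\E_\nu\Var_\nu(\psi\mid\tau_{-i})$. By \cite[Theorem 1]{EKZ}, if $0\preceq M\prec\I$ then $(1-\|M\|)\Var_\nu\psi\le\mathcal E_\nu(\psi)$ for every $h$ and $\psi$. Adding $\I/4$ to $M$ does not change $\nu$. Hence, for symmetric $M$ and any $h$,
\begin{equation}
\label{eq:ekz}
\|M\|\le\tfrac14\quad\Longrightarrow\quad\Var_\nu\psi\le2\mathcal E_\nu(\psi)\ \text{ for all }\psi,\quad\text{and}\quad\operatorname{Cov}_\nu(\tau)\preceq2\I .
\end{equation}

\paragraph{Lieb's inequality}
For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, we have $\E\tr e^{H+X}\le\tr e^{H+\log\E e^X}$; see \cite{Tropp}.

\paragraph{Elementary bounds}
A $\chi^2_\ell$ variable exceeds $u$ with probability at most $2^{\ell/2}e^{-u/4}$. The unit sphere of $\mathbb R^\ell$ has a $\zeta$-net of size at most $(3/\zeta)^\ell$ for $\zeta\le1$. In a graph of maximum degree at most $D\ge1$, a vertex lies in at most $(eD)^\ell$ connected sets of size $\ell$.

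\section{Theoretical Results and Proofs}
\label{app:proofs}

Throughout we use $\log N\le\Lambda\le N$, and we take $\Lambda_0$ large enough to absorb absolute constants.

\subsection{Pruning}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Fix a level $g$ and omit it from the notation. At any time, $Q$ projects onto the orthogonal complement of $\operatorname{span}\{a_i:i\in T\}$.

Let $P$ be a snapshot of an alive cluster $C$. Since $T$ only grows, $\operatorname{range}\Pi_C=Q\operatorname{range}P$, and both ranges have dimension $|C|$. Let $c\le1$ be the least singular value of $Q$ on $\operatorname{range}P$. A unit vector $v\in\operatorname{range}P$ has distance $\|v-Qv\|$ from $\operatorname{range}\Pi_C$. Therefore
\begin{equation}
\label{eq:angles}
\|\Pi_C-P\|^2=1-c^2,\qquad QPQ\succeq c^2\,\Pi_C .
\end{equation}
Moreover, the Gram determinant of $C$ has been multiplied by at most $c^2$ since the snapshot was taken.

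\textbf{Step 1: number of tests.} Between consecutive tests of $C$, its Gram determinant is multiplied by at most $1-\eta^2/16$. The eigenvalues of its Gram matrix always lie in $[1/(n\kappa g),1/g]$. Thus $C$ is tested at most $1+16m\eta^{-2}\log(n\kappa)\le\Lambda^{17}$ times.

By the early stopping rule, each index lies in at most $\Delta^{\ell-1}$ tested clusters of size $\ell$ at each level. This bounds the running time. Summing the success probabilities over all levels and all tests that involve $i$ gives
\[
\P(i\in T)\le|\calG|\,\Lambda^{17}\sum_{\ell\le m}\Delta^{\ell-1}w_\ell\le\Lambda^{4+17+1-23}\le\theta .
\]

\textbf{Step 2: a bound on all snapshots.} For a test, let $P$ be the snapshot, $w$ the success probability and $\chi\in\{0,1\}$ the outcome. Since $P$ is a projector and $1-w+w/e\le e^{-w/2}$, we have $\E e^{(w/2-\chi)P}\preceq\I$ conditionally on the past.

Let $H$ be the sum of $(w/2-\chi)P$ over the tests made so far at level $g$. By Lieb's inequality, $\tr e^H$ is a non-negative supermartingale that starts at $n$. By the maximal inequality, $H\preceq\frac12\Lambda^2\I$ at all times and all levels, except with probability $n|\calG|e^{-\Lambda^2/2}\le N^{-100}$. We work on this event. After a successful test, $QP=0$. Conjugating $H$ by $Q$ therefore shows that, at all times,
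\begin{equation}
\label{eq:snapshots}
\sum_{\text{tests so far}}w\,QPQ\ \preceq\ \Lambda^2\I .
\end{equation}

\textbf{Step 3: no early stop.} Fix a cluster $C$, one of its snapshots $P$, and a size $j$. Consider the merges of $C$ with clusters $C'$ of size $j$ that occur while $P$ is the last snapshot of $C$. Tests take priority over merges. At such a merge, both projectors are thus within $\eta/4$ of their last snapshots $P$ and $P'$, and so $\|PP'\|>\eta/2$.

Let $\Pi$ be the projector of $C$ at the last of these merges. Then $\|\Pi-P\|\le\eta/4$, so each of the snapshots $P'$ satisfies $\tr(\Pi P')\ge\|\Pi P'\|^2>\eta^2/16$. At that time $Q\Pi=\Pi$. Taking the trace of \eqref{eq:snapshots} against $\Pi$ shows that there are at most $16\Lambda^2m/(\eta^2w_j)$ such merges. Summing over the snapshots of $C$, it is merged with at most
\[
\Lambda^{17}\cdot16\Lambda^{17}/w_j\ \le\ \Lambda^{58}\Delta^{j-1}
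\]
clusters of size $j$.

Let $n_\ell$ be the number of clusters of size $\ell$ ever created that contain a given index. Then $n_1=1$, and induction on $\ell$ gives
\[
n_\ell\le\sum_{j=1}^{\ell-1}n_{\ell-j}\,\Lambda^{58}\Delta^{j-1}\le\Lambda^{59}\Delta^{\ell-2}\le\Delta^{\ell-1}.
\]
Hence the algorithm does not stop early.

\textbf{Step 4: the output.} At termination, (C2) holds for the alive clusters. By \eqref{eq:angles}, each of them satisfies $\Pi_C\preceq2QPQ$, where $P$ is its last snapshot. Since $w_j\ge2\Lambda^2\Delta^{-j}$, condition (C1) follows from \eqref{eq:snapshots}.
\end{proof}

\subsection{Decoupling}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Start with the singletons of $U$ as blocks. While two blocks of size at most $m/2$ have $\|\Pi_C\Pi_{C'}\|>\eta$, replace the lexicographically first such pair by its union. This defines $\calP=\calP(U)$, and $\calP\subseteq\calC$ by (C2). The probability that $U$ contains a member of $\calC$ of size greater than $m/2$ is at most $\Delta^{-m/2}\sum_C\Delta^{-|C|}\le N^{-99}$. Outside this event,
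\begin{equation}
\label{eq:incoherent}
\|\Pi_C\Pi_{C'}\|\le\eta\quad\text{for all distinct }C,C'\in\calP .
\end{equation}

On the external direct sum $\bigoplus_{C\in\calP}\operatorname{range}\Pi_C$, define the symmetric operator $(Eu)_C=\sum_{C'\ne C}\Pi_Cu_{C'}$. With $\bar u=\sum_Cu_C\in\mathbb R^n$, we have $\|\bar u\|^2=\|u\|^2+\langle u,Eu\rangle$. It therefore suffices to prove $\|E\|\le\Lambda^{-2}$. Write $\tail_h(u)$ for the distance from $u$ to the vectors with at most $h$ non-zero blocks. We will show that $E$ maps every vector close to a sparser one.

\textbf{Step 1: a fixed vector.} Let $z\in\mathbb R^n$ be a unit vector and $j\ge1$. Call $C\in\calC$ heavy if $\|\Pi_Cz\|^2\ge e^2/(\Delta j)$. By (C1), the sum of $\Delta^{-2|C|}$ over the heavy clusters is at most $j/e^2$. So $U$ contains $j$ disjoint heavy clusters with probability at most $(j/e^2)^j/j!\le e^{-j}$.

Consequently, for an integer $j_0\ge1$, the following holds with probability at least $1-e^{-j_0}$. For every $j>j_0$, the $j$th largest of the numbers $\|\Pi_Cz\|^2$, $C\in\calP$, is less than $e^2/(\Delta j)$. In that case
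\[
\tail_{j_0}\big((\Pi_Cz)_{C\in\calP}\big)^2\le e^2\Delta^{-1}\log n\le\eta^2/4 .
\]

\textbf{Step 2: all sparse vectors.} For every $h\ge1$ and every choice of $h$ clusters, fix a $1/(n\Delta)$-net of the unit sphere of their span. Apply Step 1 to each net point with $j_0=h\Lambda^3$. The total failure probability is at most
\[
\sum_{h\ge1}|\calC|^h(3n\Delta)^{hm}e^{-h\Lambda^3}\le\sum_{h\ge1}e^{h(321\Lambda+62\Lambda^2-\Lambda^3)}\le N^{-99}.
\]
Assume from now on that no failure occurs. The map $z\mapsto(\Pi_Cz)_{C\in\calP}$ has norm at most $\sqrt n$, so passing from the net to the sphere costs less than $\eta/2$. Also, $(Eu)_C=\Pi_C\bar u$ whenever $u_C=0$. It follows that
\begin{equation}
\label{eq:sparse}
\tail_{2\Lambda^3h}(Eu)\le\eta\|\bar u\|\quad\text{if $u$ has at most $h$ non-zero blocks.}
\end{equation}
If $u$ has a single non-zero block, \eqref{eq:incoherent} and \eqref{eq:sparse} give
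\begin{equation}
\label{eq:column}
\|Eu\|^2\le3\Lambda^3\eta^2\|u\|^2 .
\end{equation}

\textbf{Step 3: halving the support.} We use Maurey's sampling argument. Let $u$ have at most $h$ non-zero blocks and $\|u\|\le1$. Form $v$ by keeping each block of $u$ independently with probability $1/(16\Lambda^3)$, and multiplying the result by $16\Lambda^3$. Then $\E v=u$, and the expected number of non-zero blocks of $v$ is at most $h/(16\Lambda^3)$. By independence and \eqref{eq:column},
\[
\E\|Ev-Eu\|^2\le48\Lambda^6\eta^2,\qquad\E\|\bar v\|^2\le\|\bar u\|^2+16\Lambda^3\le17\Lambda^3+\|E\| .
\]
By Markov's inequality, some outcome has all three quantities at most four times these bounds. Applying \eqref{eq:sparse} to that outcome yields
\begin{equation}
\label{eq:halve}
\tail_{h/2}(Eu)\le\|Ev-Eu\|+\eta\|\bar v\|\le\xi,\qquad\xi:=16\Lambda^3\eta\,(1+\|E\|).
\end{equation}

\textbf{Step 4: the extreme eigenvector.} Let $u$ be a unit eigenvector of $E$ with eigenvalue $\pm\|E\|$. Applying \eqref{eq:halve} to the $h$ largest blocks of $u$ gives
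\[
\|E\|\tail_{h/2}(u)=\tail_{h/2}(Eu)\le\xi+\|E\|\tail_h(u).
\]
Iterate from $h=2^{\lceil\log_2n\rceil}$, where the tail is zero, down to $h=1$. There are at most $2\Lambda$ steps, and $\tail_{1/2}(u)=1$. Hence $\|E\|\le2\Lambda\xi=32\Lambda^{-3}(1+\|E\|)$, which implies $\|E\|\le\Lambda^{-2}$.
\end{proof}

\subsection{The Weak Poincar\'e Inequality}

The couplings in the Ising model below depend on how far apart the two samples are on each cluster. The following lemma bounds these distances. Put $b=\Lambda^{3/4}$.

\begin{lem}[Bounded Amplitudes]
\label{lem:amplitude}
Let $F$ be symmetric with $\|F\|\le3\Lambda^{-2}$. Let $V=\diag(v)$ with $v\ge0$, and let $\nu(\tau)\propto\exp(-\frac14\tau^\top VFV\tau)$. If $\nu\big(\|(\I+F)V\tau\|_\infty\le b\big)\ge\frac12$, then $\|v\|_\infty\le4b$.
\end{lem}

\begin{proof}
Suppose that $L=\{i:v_i>4b\}$ is non-empty, and let $S$ be its complement. Put $\zeta=4b\|F\|\le12\Lambda^{-5/4}$. Given $\tau_L$, the spins $\tau_S$ follow an Ising model with interaction $-\frac12V_SF_{SS}V_S$, whose norm is at most $24\Lambda^{-1/2}\le\frac14$. Its field has norm at most $\frac12\zeta\|v_L\|$.

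The mean of $\tau_S$ vanishes at zero field. Its derivative with respect to the field is the covariance, which is at most $2\I$ by \eqref{eq:ekz}. So the conditional mean has norm at most $\zeta\|v_L\|$. Using the covariance bound again, together with $|L|\le\|v_L\|^2$,
\[
\E_\nu\|F_{LS}V_S\tau_S\|^2\le\zeta^2\big(\zeta^2\|v_L\|^2+2|L|\big)\le\|v_L\|^2/100 .
\]
Thus $\|F_{LS}V_S\tau_S\|\le\frac14\|v_L\|$ with probability greater than $\frac12$. On that event,
\[
\big\|[(\I+F)V\tau]_L\big\|\ge\big(\tfrac34-\|F\|\big)\|v_L\|>b\sqrt{|L|},
\]
which contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Let $\Omega=(\K_{RR}+s\I)^{-1}$. Choose $g\in\calG$ with $g\le s\le(1+\Lambda^{-2})g$, and let $\calC$ and $\calP(\cdot)$ be the cluster system and the partitions at level $g$.

\textbf{Step 1: two replicas.} The data can be generated by drawing clean labels $z\sim\calN(0,\Omega^{-1})$, and then drawing, independently for each $i$,
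\[
y_i\sim\calN\big(\alpha_{t_i}z_i+\mu_{t_i},\ (1-\alpha_{t_i}^2)s+\rho_{t_i}\big).
\]
In particular, $y_i=z_i$ if $t_i=0$. The posterior of $\omega=(t,z)$ is proportional to
\[
\exp\big(-\tfrac12\|z\|_\Omega^2\big)\prod_i\lambda_i(d\omega_i),
\]
where the $\sigma$-finite measure $\lambda_i$ depends on the data only through $y_i$. It is atomic on the types for which the displayed variance is zero.

Let $\omega$ and $\omega'$ be conditionally independent posterior draws. Each of $(y,\omega)$ and $(y,\omega')$ has the law of the generative model. Put $U=\{i:t_i\ne0\text{ or }t_i'\ne0\}$ and $d=z-z'$, so that $d$ is supported on $U$. If $G\subseteq U$, then one replica has non-zero types on at least half of $G$. Hence
\[
\P(G\subseteq U)\le(2\sqrt\epsilon)^{|G|}\le\Delta^{-2|G|}.
\]
Lemma~\ref{lem:decouple} applies at level $g$. The quadratic forms at levels $s$ and $g$ agree within a factor $1+\Lambda^{-2}$. So, except with probability $2N^{-99}$, inequality \eqref{eq:decouple} holds for $\Omega$ with $3\Lambda^{-2}$ in place of $\Lambda^{-2}$.

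\textbf{Step 2: exchanging clusters.} Let $\calP=\calP(U)$. For $\tau\in\{\pm1\}^{\calP}$, let $\omega^\tau=(t^\tau,z^\tau)$ agree with $\omega'$ on the blocks with $\tau_C=-1$, and with $\omega$ elsewhere. The replicas coincide outside $U$. The map $(\omega,\omega')\mapsto(\omega^\tau,\omega^{-\tau})$ is thus an exchange of blocks. It preserves $U$, the sum $z+z'$ and the measure $\prod_i\lambda_i\otimes\lambda_i$, and it replaces $d$ by $\sum_C\tau_Cd_C$. Define
\[
\nu(\tau)\propto\exp\Big(-\tfrac14\Big\|\sum_C\tau_Cd_C\Big\|_\Omega^2\Big).
\]
We have $\|z\|_\Omega^2+\|z'\|_\Omega^2=\frac12\|z+z'\|_\Omega^2+\frac12\|d\|_\Omega^2$. Drawing $\tau\sim\nu$ is therefore a Gibbs update within an orbit of a finite, measure-preserving group action. Consequently,
\begin{equation}
\label{eq:swap}
\text{for }\tau\sim\nu,\quad(y,\omega^\tau,\omega^{-\tau})\ \text{ has the same law as }\ (y,\omega,\omega').
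\end{equation}

Write $d_C=v_Ce_C$, where $v_C\ge0$, $\|e_C\|_\Omega=1$ and $e_C$ is supported on $C$. Let $\I+F$ be the Gram matrix of the $e_C$ with respect to $\Omega$. Then $\nu$ has the form used in Lemma~\ref{lem:amplitude}. By Step 1, $\|F\|\le3\Lambda^{-2}$ except with probability $2N^{-99}$.

\textbf{Step 3: high temperature.} For a fixed $C\in\calC$, the maximum of $(e^\top\Omega z)^2$ over $\Omega$-unit vectors $e$ supported on $C$ is a $\chi^2_{|C|}$ variable. All these maxima are at most $b^2/4$, except with probability $|\calC|2^{m/2}e^{-b^2/16}\le N^{-100}$. By \eqref{eq:swap}, this also holds for $z^\tau$ and for $z^{-\tau}$. Since
\[
[(\I+F)V\tau]_C=e_C^\top\Omega(z^\tau-z^{-\tau}),
\]
we obtain $\E\,\nu(\|(\I+F)V\tau\|_\infty>b)\le2N^{-100}$. By Markov's inequality, the hypotheses of Lemma~\ref{lem:amplitude} hold outside an event of probability at most $2N^{-99}+4N^{-100}\le3N^{-99}$. Let $\beta(y)$ be the conditional probability of that event. Outside it, $\|\frac12VFV\|\le24\Lambda^{-1/2}\le\frac14$, and \eqref{eq:ekz} applies to $\nu$.

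\textbf{Step 4: comparison of Dirichlet forms.} Fix $y$ and $\varphi$, and put $\psi(\tau)=\varphi(t^\tau)$. Because $\nu(\tau)=\nu(-\tau)$, we have $\E_\nu(\psi(\tau)-\psi(-\tau))^2\le4\Var_\nu\psi$. By \eqref{eq:swap} and Step 3,
\[
2\Var_\pi\varphi=\E\big[\E_\nu(\psi(\tau)-\psi(-\tau))^2\bigm|y\big]\le8\,\E[\mathcal E_\nu(\psi)\mid y]+\beta(y).
\]
Fix $C\in\calC$ and draw $\tau\sim\nu$. If $C\in\calP$, obtain $\tilde\tau$ by resampling $\tau_C$ from its conditional law. Otherwise put $\tilde\tau=\tau$. The contribution of $C$ to $\E[\mathcal E_\nu(\psi)\mid y]$ is $\frac12\E[(\varphi(t^\tau)-\varphi(t^{\tilde\tau}))^2\mid y]$.

The vectors $t^\tau$ and $t^{\tilde\tau}$ agree outside $C$, and both have law $\pi$ by \eqref{eq:swap}. They therefore equal a given pair $(t,\tilde t)$ with probability at most $\min\{\pi(t),\pi(\tilde t)\}$. Hence
\[
\E[\mathcal E_\nu(\psi)\mid y]\le\frac12\sum_{C\in\calC}\ \sum_{t=\tilde t\text{ off }C}\min\{\pi(t),\pi(\tilde t)\}\,\big(\varphi(t)-\varphi(\tilde t)\big)^2\le2|\calC^*|(r+1)^m\,\mathcal D(\varphi).
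\]
The last two displays prove the lemma.
\end{proof}

\subsection{Annealing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Lambda>N$, output $R=[n]$, $\hat t=0$ and $\hat\calL=\log p(y,t=0)$. Since $\E\,p(t\ne0\mid y)\le n\epsilon\le\delta^2/2$, the claims follow from Markov's inequality.

Otherwise run Algorithm~\ref{alg:prune}. Lemma~\ref{lem:prune} gives the first claim. Condition on an output that consists of cluster systems. This output is independent of the data.

Given $t$, we have $y^j\sim\calN(\mu_t,\Sigma_t+s_j\I)$. Here $\mu_t=(\mu_{t_i})_{i\in R}$, the matrix $\Sigma_t\succeq0$ does not depend on $j$, and $\tr\Sigma_t+\|\mu_t\|^2\le n\kappa\sigma^2$. Let $\calL_j(t)$ be the log density of this Gaussian at $y^j$. Put $Z_j=\sum_tp(t)e^{\calL_j(t)}$, so that $Z_J=p(y_R)$.

\textbf{Step 1: the start.} For every $t$, the Kullback--Leibler divergence of $\calN(\mu_t,\Sigma_t+s_0\I)$ from $\calN(0,s_0\I)$ is at most $n\kappa\sigma^2/(2s_0)\le N^{-99}$. This bounds both the mutual information between $t$ and $y^0$ and the divergence of the law of $y^0$ from $\calN(0,s_0\I)$. By Pinsker's inequality,
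\begin{equation}
\label{eq:start}
\E\,\TV(\pi_0,\text{prior})\le N^{-49},\qquad\TV\big(\operatorname{Law}(y^0),\calN(0,s_0\I)\big)\le N^{-49}.
\end{equation}

\textbf{Step 2: consecutive posteriors.} Fix $j\ge1$. Write $B=\Sigma_t+s_j\I$, $B'=\Sigma_t+s_{j-1}\I$, $u=y^{j-1}-\mu_t$ and $h=y^{j-1}-y^j$. Define
\[
\calT_j=\{t:\|u\|_{B'^{-1}}\le N\}.
\]
Whether $t$ is drawn from $\pi_{j-1}$ or from $\pi_j$, the pair $(t,y^{j-1})$ has the law of the generative model. In both cases $\|u\|_{B'^{-1}}^2$ is a $\chi^2_{|R|}$ variable, and it exceeds $N^2$ with probability at most $e^{-N}$. Thus, except with probability $3e^{-N/2}$,
\begin{equation}
\label{eq:typical}
\pi_{j-1}(\calT_j)\ge1-e^{-N/2},\qquad\pi_j(\calT_j)\ge1-e^{-N/2},\qquad\|h\|^2\le\gamma s_jN^2 .
\end{equation}

Assume \eqref{eq:typical} and let $t\in\calT_j$. Since $s_j\I\preceq B\preceq B'\preceq(1+\gamma)B$, the norms $\|u-h\|_{B^{-1}}$ and $\|u\|_{B'^{-1}}$ differ by at most $2\sqrt\gamma N$. The log determinants of $B$ and $B'$ differ by at most $n\gamma$. So $|\calL_j(t)-\calL_{j-1}(t)|\le4\sqrt\gamma N^2=4/N$, and $W_j=e^{\calL_j-\calL_{j-1}}$ lies in $[\frac12,2]$ on $\calT_j$. From $Z_j\pi_j=Z_{j-1}W_j\pi_{j-1}$ we get
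\begin{equation}
\label{eq:ratio}
\frac{Z_j}{Z_{j-1}}\,\pi_j(\calT_j)=\E_{\pi_{j-1}}\big[W_j\mathbf 1_{\calT_j}\big]\in[\tfrac14,2].
\end{equation}
In particular, $Z_j\le4Z_{j-1}$, and $\pi_{j-1}\le8\pi_j$ on $\calT_j$.

\textbf{Step 3: mixing.} Let $M$ be the transition operator of the cluster move for $\pi_j$, and let $L=\lceil\Gamma N^{99}\rceil$. The chain is reversible and lazy, so its spectrum lies in $[0,1]$. For $\varphi$ with values in $[0,1]$, it follows that $\mathcal D(M^L\varphi)\le\max_{x\in[0,1]}x^{2L}(1-x)\le1/L$. Lemma~\ref{lem:poincare} then gives
\[
\Var_{\pi_j}(M^L\varphi)\le N^{-99}+\beta(y^j).
\]
On the event \eqref{eq:typical}, we may take $\varphi=\mathbf 1_{\calT_j}\pi_{j-1}/(8\pi_j)$. By reversibility and Cauchy--Schwarz,
\[
\TV(\pi_{j-1}M^L,\pi_j)\le e^{-N/2}+4\sqrt{N^{-99}+\beta(y^j)} .
\]
Including the failure of \eqref{eq:typical}, the left side has expectation at most $N^{-49}$. Markov kernels contract total variation, so the errors of the stages add. Given $y^0,\dots,y^J$, the state after any stage $j\ge0$ is therefore within expected distance $(J+1)N^{-49}\le N^{-40}$ of $\pi_j$. Averaging over the auxiliary randomness proves the second claim.

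\textbf{Step 4: the marginal likelihood.} Estimate $Z_0$ by the density of $\calN(0,s_0\I)$ at $y^0$. By \eqref{eq:start} and Markov's inequality, the relative error is at most $N^{-2}$, except with probability $N^{-40}$.

Run $\lceil N^{22}\rceil$ independent chains on the same sequence $y^0,\dots,y^J$. Estimate $Z_j/Z_{j-1}$ by the average of $W_j\mathbf 1_{\calT_j}$ over their states after stage $j-1$. For each $j$, Step 3 couples these states to independent draws from $\pi_{j-1}$, except with probability $2N^{-18}$. For exact draws, Hoeffding's inequality bounds the error of the average by $N^{-10}$, except with probability $2e^{-N^2/2}$. By \eqref{eq:typical} and \eqref{eq:ratio}, the error in $\log(Z_j/Z_{j-1})$ is then at most $9N^{-10}$.

Summing over $j\le J\le N^8$, both the error in $\log Z_J$ and the failure probability are at most $1/N\le\delta$. Every step takes time $N^{O(1)}$.
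\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Only the cluster systems need to be replaced. Fix $g\in\calG$, and rescale the $a_i$ to have Gram matrix $g(\K+g\I)^{-1}$. This matrix is at most $\I$, so $\sum_ia_ia_i^\top\preceq\I$. It is also at least $\sigma^2(\K+\sigma^2\I)^{-1}$. For $|C|\le m$, the predictive covariance of the labels in $C$ has trace at most $m\Lambda\sigma^2$. Hence the Gram matrix of $C$ is at least $\Lambda^{-2}\I$, and
\[
\Pi_C\preceq\Lambda^2\sum_{i\in C}a_ia_i^\top .
\]
Join $i\ne j$ by an edge if $|\langle a_i,a_j\rangle|>\Lambda^{-10}$. The degrees are at most $\Lambda^{20}$. Let $\calC$ consist of the connected sets of size at most $m$, which can be listed in time $N^{O(1)}$.

If no edge joins two disjoint members $C$ and $C'$, then $\|\Pi_C\Pi_{C'}\|\le\Lambda^2m\Lambda^{-10}\le\eta$. This proves (C2). For (C1),
\[
\sum_C\Delta^{-|C|}\Pi_C\preceq\Lambda^2\sum_{\ell\ge1}(e\Lambda^{20}/\Delta)^\ell\sum_ia_ia_i^\top\preceq\I .\qedhere
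\]
\end{proof}

\subsection{The Cost and the Necessity of Pruning}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Condition on $R$, which is independent of the data, and let $T=[n]\setminus R$. The left side is the mutual information $I(y_*;t,y_T\mid y_R)$. By data processing and the chain rule, it is at most $H(t)+I(f;y_T\mid t,y_R)$. The first term is $nH(p)$. Given $t$, each label has variance at most $\kappa$ times its noise variance, so the second term is at most $\frac12|T|\log\kappa$. Finally, $\E|T|\le\theta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $n=2q^{243}$, $\epsilon=3q/(2n)$, $\sigma=2^{-3q}$ and $(\alpha_1,\mu_1,\rho_1)=(1,0,q)$. Let $\K$ be $2^{2q}$ times the projector onto
\[
\mathcal V=\Big\{v\in\mathbb R^n:\ v_{2j-1}=v_{2j}\text{ for all }j,\ \ \textstyle\sum_iv_i=0\Big\}.
\]
We can take $\Lambda=O(q)$, so $\epsilon\le\Lambda^{-241}$ for large $q$. Given the sparse vector $w$ of additive corruptions, $y\sim\calN(w,\Sigma)$ with $\Sigma=\K+\sigma^2\I$.

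\textbf{Step 1: the corruptions.} With probability $1-o(1)$, the number $q'$ of outliers lies in $[q,2q]$, and no pair $\{2j-1,2j\}$ contains two of them. Condition on this event and on the set of affected pairs. On the $j$th affected pair, $w$ equals $(u_j,0)$ if $b_j=1$ and $(0,-u_j)$ if $b_j=0$. The $u_j\sim\calN(0,q)$ and the fair bits $b_j$ are independent.

The projection $w^\perp$ of $w$ onto $\mathcal V^\perp$ is determined by the pair differences $u_j$ and the total $\sum_j(2b_j-1)u_j$. We have $\|w-w^\perp\|_{\Sigma^{-1}}\le2^{-q}\|w\|$. Changing the total by at most $2q2^{-4q}$ moves $w^\perp$ by at most $2q2^{-q}$ in the same norm. Using such an approximation of $w^\perp$ as the mean of $y$ therefore changes the joint law of $(t,y)$ by $o(1)$ in total variation.

\textbf{Step 2: the posterior is concentrated.} With probability $1-o(1)$, the labels reveal all pair differences and the total of $w$ up to errors $2^{-3q}q^{O(1)}$, and every $|u_j|$ exceeds $2^{-q}$. For $b'\ne b$, the sum $\sum_j(b'_j-b_j)u_j$ is Gaussian with variance at least $q$. By a union bound over at most $2^{2q}$ vectors $b'$, all these sums exceed $2^{-5q/2}$ in absolute value with probability $1-o(1)$.

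Exhaustive search thus recovers $t$ from $y$ with probability $1-o(1)$. A posterior draw has the same joint law with $y$ as $t$ does, so it also agrees with the result of this search with probability $1-o(1)$. The assumed sampler therefore outputs $t$ with probability at least $\frac34-o(1)$.

\textbf{Step 3: the reduction.} Given an instance $(A,S)$, draw the affected pairs, and draw $(u_j,b_j)$ for $j>q$. For $j\le q$, choose the fractional part of $u_j$ uniformly in $2^{-4q}[A_j,A_j+1)$, and choose its integer part from the conditional law under $\calN(0,q)$. The fractional part of a $\calN(0,q)$ variable is within $e^{-\Omega(q)}$ of uniform. So the $u_j$ have the correct joint law up to $o(1)$, and they are independent of the hidden bits $b_1,\dots,b_q$. Moreover,
\[
\Big|\sum_{j\le q}b_ju_j-h-2^{-4q}S\Big|\le q2^{-4q}
\]
for an integer $h$, and $|h|\le q^2$ with probability $1-o(1)$.

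For each integer $h$ in this range, form the corresponding approximation of $w^\perp$, add $\calN(0,\Sigma)$ noise, and run the sampler. Read off the bits on the first $q$ affected pairs and check them against $(A,S)$. By Steps 1 and 2, the run with the correct $h$ returns a solution with probability at least $\frac34-o(1)$.
\end{proof}

\end{document}
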